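# Online Bayesian Persuasion Without a Spare Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchiocchi et al. [2024a] showed that a sender who knows neither the prior nor the receiver's utilities can learn to persuade with regret roughly $K\sqrt T$. Here $K=\binom{n+d}{d}$, with $d$ states, $n$ actions and $T$ rounds. Their lower bounds treat the two factors separately. We show that whether the factors must *multiply* depends on the number $k$ of signals available per round.

For $d\ge40$, $n\ge12d$ and $2\le k\le d-2$, every algorithm has regret $\Omega(\min\{T,K^c\sqrt T,K^{ck}\})$, where $c>0$ is an absolute constant. This holds on instances with $O(k\log K)$-bit entries, a known prior, and a $k$-signal scheme that achieves the highest possible payoff. For a known prior, we match each term up to the constant in the exponent and factors of the bit-complexity and $\log T$. With $d$ signals the product disappears. In particular, for $n=12d$ there are a family of instances and a horizon for which $d$ signals allow regret $2^{O(d)}$, while $d-2$ signals force regret $2^{\Omega(d^2)}$.

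## 1 Introduction

In *Bayesian persuasion* [Kamenica and Gentzkow, 2011], a sender commits to a rule for disclosing a state of nature in order to steer a receiver's action. Designing the rule requires knowing the prior and the receiver's utilities.

Bacchiocchi et al. [2024a] let the sender learn from the receiver's actions instead. They obtain regret $\widetilde O(Kn^{3/2}d^3\sqrt{BT})$, where $K=\binom{n+d}{d}$ and $B$ is the bit-complexity of the instance. They also prove lower bounds of $2^{\Omega(d)}$ and $\Omega(\sqrt T)$. These come from different instances, so they are compatible with a regret in which the exponential is paid only once.

Their model has a finite set of signals, whose size the algorithm may choose. In many applications, such as grades and ratings, that size is given. We treat it as a parameter and show that it decides how far their bound can be improved.

### 1.1 Original contributions

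Our main result is a lower bound that is joint in $K$ and $T$ (Theorem 1). For $d\ge40$, $n\ge12d$ and $2\le k\le d-2$ signals, the regret is $\Omega(K^c\sqrt T)$ at every horizon between $K^{2c}$ and $K^{2c(k-1)}$. In the hard instances, an informed sender loses nothing from having only $k$ signals.

We complement it with upper bounds (Theorem 2). Suppose the prior is known and $B$ is at least a constant times $k\log K$. For the same range of $d$ and $n$, and ignoring factors of $B$ and $\log T$, the picture is as follows.

| Signals | Worst-case regret |
|---|---|
| $2\le k\le d-2$ | $\min\{T,\ K^{\Theta(1)}\sqrt T,\ K^{\Theta(k)}\}$ |
| $k\ge d$ | at most $K^{O(1)}$ |

An unknown prior adds $\widetilde O(d^{3/2}\sqrt T)$ to the upper bounds. The second row locates the threshold, and shows that Theorem 1 cannot extend to unrestricted signal sets. Sample complexity has no such threshold (Theorem 3).

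We do not match the constants in the exponents, the case $k=d-1$ remains open, and our algorithms are not computationally efficient.

### 1.2 Related works

The closest work is Bacchiocchi et al. [2024a]. We use their model, their *slice* representation, and their observation that rarely sent signals are slow to test. Hiding one valuable action in one of many places is the idea behind their exponential lower bound. Related bounds are known for Stackelberg games [Peng et al., 2019; Bacchiocchi et al., 2024b].

Other online models have receiver types from a known set [Castiglioni et al., 2020], an unknown prior with known utilities [Zu et al., 2021; Li and Lin, 2025], or a privately informed receiver [Vurankaya and Topcu, 2026]. Limited signal sets have been studied for a sender who knows the instance [Dughmi et al., 2016; Gradwohl et al., 2022]. We know of no earlier result in which such a limit forces the exponential factor to multiply $\sqrt T$.

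Describing a polygon with exponentially many vertices by repeated folding is a known technique [Ben-Tal and Nemirovski, 2001; Yarotsky, 2017], related to deformed products [Amenta and Ziegler, 1999]. Our new step is to continue the folding *across* signals. The upper bounds combine centerpoint learning [Maass and Turán, 1994] with the simulation of equivalence queries by test sets [Hegedüs, 1995].

## 2 Preliminaries

### 2.1 Bayesian persuasion

An instance has a set $\Theta$ of $d$ states, a full-support prior $\mu$, and a set $\mathcal A$ of $n$ actions. The receiver's and sender's utilities are $u_\theta(a),u^{\mathrm s}_\theta(a)\in[0,1]$. It has *bit-complexity* $B$ if every $\mu_\theta$ and $u_\theta(a)$ is a ratio of integers with at most $B$ bits.

A *slice* $x\in[0,1]^d$ lists the probability of sending one signal in each state. The signal's overall probability is the *mass* $\mu\cdot x$. A *$k$-signal scheme* is a tuple $\phi=(x^1,\dots,x^k)$ of slices summing to $\mathbf 1$.

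Given $x$, the receiver plays the action $a(x)$ that maximizes $\sum_\theta\mu_\theta x_\theta u_\theta(a)$. Ties are broken in the sender's favor, and then by a fixed known order. The sender's utility is
$$U(\phi)=\sum_s\sum_\theta\mu_\theta x^s_\theta u^{\mathrm s}_\theta(a(x^s)).$$
This function is upper semicontinuous. We let $\mathrm{OPT}$ be its maximum over $k$-signal schemes.

### 2.2 Learning in Bayesian persuasion

The sender knows $d,n,k,B,T$ and $u^{\mathrm s}$, but not $u$. In round $t$ the sender commits to a $k$-signal scheme $\phi_t$. It then observes a fresh state drawn from $\mu$, the signal sent, and the receiver's action. The regret is
$$R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^TU(\phi_t).$$
To *query* a slice is to use a scheme containing it until its signal is sent.

## 3 Warm-up: A polygon inside one signal

For a real number $r$, define
$$F_r(\lambda,p,q)=q-2rp+r^2\lambda .$$
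If a measure has weight $\lambda$ and first two moments $p,q$, then $F_r$ is the integral of the squared distance from $r$. For any fixed triple,
$$F_{(r+r')/2}=\tfrac12(F_r+F_{r'})-\tfrac14\lambda(r-r')^2.\tag{1}$$

**Definition 1 (Folding cone).** Fix integers $m,L\ge1$ and let $M=m^L$. The cone $\mathcal Z$ consists of the nonnegative vectors $z=(z_*,z_0,z_0',\dots,z_L,z_L')$ with $z_0\le z_*$, $z_0\le z_0'$, and
$$F_{cm^{j-1}}(z_*,z_j,z_j')\ge F_{(c\bmod2)m^{j-1}}(z_*,z_{j-1},z'_{j-1})\qquad\forall j\in[L],\ c\in\{0,\dots,m\}.$$

With only $(m+1)L+2$ inequalities, this cone describes $M+1$ points of a parabola.

**Lemma 1.**
1. For every $z\in\mathcal Z$ and real $r\le M$, we have $F_r(z_*,z_L,z_L')\ge z_*\operatorname{dist}(r,\mathbb Z)^2$.
2. For every integer $c\in[0,M]$, some $z(c)\in\mathcal Z$ has entries at most $M^2$ and $(z_*,z_L,z'_L)=(1,c,c^2)$.

**Why a spare signal matters.** Suppose the sender does well except on rare states of probability $\epsilon$, where a valuable action may be hidden. With a spare signal, the sender can query those states while keeping the rest of the scheme. This loses $\epsilon$ per round for about $1/\epsilon$ rounds, a constant in total. Without one, the queried slice must be exactly what the other signals leave over. Any other query gives up a frequently sent signal and costs about $1/\epsilon$.

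**Why we need a polygon.** Querying leftovers is still cheap, so the sender must be forced to try very many of them. An action's payoff is linear in the slice. It can therefore single out one leftover if the leftovers are in convex position.

## 4 A joint lower bound for online Bayesian persuasion

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge40$, $n\ge12d$, $2\le k\le d-2$ and $T\ge1$. For every algorithm using $k$ signals per round, there is an instance of bit-complexity at most $Ck\log K$ on which*
$$R_T\ge c\,\min\{T,\ K^c\sqrt T,\ K^{ck}\}.$$
*This holds even if the prior is known. The sender's utility is state-independent with values in $\{0,1\}$, and $\mathrm{OPT}=1$.*

The construction faces three challenges. The **first** is to produce $K^{\Omega(k)}$ leftovers in convex position while almost every state has its own signal. The **second** is to enforce this geometry with only $n$ actions. The **third** is to keep expensive queries from finding the hidden action by binary search.

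Let $\epsilon\le1/2$ be a power of two, chosen later, and set
$$m=2\lfloor n/(2d)\rfloor,\quad L=\lfloor d/10\rfloor,\quad M=m^L,\quad\kappa=\frac1{2M},\quad\ell=\Big\lfloor\frac{k-2}4\Big\rfloor,\quad N=(M/4)^\ell .$$

### 4.1 Step 1: Folding across signals

Each state has a *supply* $S_\theta>0$. We describe a slice by its *amounts* $X_\theta=S_\theta x_\theta$, and write $X(J)=\sum_{\theta\in J}X_\theta$. There are three kinds of states.

- The *rare* states are $(0,0)$, $(0,1)$ and $\omega$. Each has probability $\epsilon/3$.
- The *chain* states are $(i,b)$, for $i\in[\ell]$ and $b\in\{0,1\}$. We call $i$ the *level*.
- The other $d-3-2\ell\ge4L+3$ states form the set $\Theta^{\rm aux}$ of *auxiliary* states. The amounts of $2L+3$ of them are the coordinates of a vector $z$. The amounts of $2L$ others are denoted $h_j,h_j'$, for $j\in[L]$.

Chain and auxiliary states are called *frequent*. They are equally likely, so each has probability at least $1/(2d)$. We partition $\Theta^{\rm aux}$ arbitrarily into $k-1-2\ell$ nonempty *groups*, which is possible because $k\le d-2$.

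State $(i,b)$ has supply $5/8$ if $0\le i<\ell$, and $1/2$ if $i=\ell$. With $Z=(2L+3)M^2$, the remaining supplies are
$$S_\omega=\frac{\kappa^{2\ell}}4+\sum_{i=1}^\ell\kappa^{2i-2},\qquad S_\theta=2dZ+\frac{480m^2L}{\epsilon\kappa^{2\ell}}\quad(\theta\in\Theta^{\rm aux}).$$

For a chain state $v=(i,b)$, let $\Theta_v$ consist of $v$, $(i-1,0)$, $(i-1,1)$, $\omega$ and the states of $z$. Put
$$\lambda=X_v,\qquad p=\kappa(2z_L+b\lambda),\qquad q=\kappa^2(4z_L'+4bz_L+b\lambda).$$
The cone $\mathcal C_v$ consists of the nonnegative $X$ supported on $\Theta_v$ with $z\in\mathcal Z$ and
$$\begin{gathered}z_*=\lambda,\qquad X_{(i-1,0)}=p-\tfrac38\lambda,\qquad X_{(i-1,1)}=\tfrac58\lambda-p,\\ X_\omega=\kappa^{2i-2}(\lambda-q+\kappa^2b\lambda),\qquad\|z\|_1\le Z\lambda.\end{gathered}\tag{2}$$

Intuitively, $(\lambda,p,q)$ describes a measure on the even multiples of $\kappa$ when $b=0$, and on the odd multiples when $b=1$. The mean chosen at level $i$ determines the odd weight left for level $i-1$. Each level thus contributes one digit to the leftover.

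Let $\Sigma$ be the set of values $\pi_0$ obtainable from
$$\pi_\ell=\tfrac12,\qquad\pi_{i-1}=\kappa(2c_i+\pi_i),\qquad c_i\in\{3M/8,\dots,5M/8-1\}.\tag{3}$$
Every $\pi_i$ lies in $[3/8,5/8]$, and $\pi_{i-1}$ determines $c_i$ and $\pi_i$. Hence $|\Sigma|=N$. Also $\Sigma\subset\kappa^\ell(\mathbb Z+\frac12)$, so its elements are at least $\kappa^\ell$ apart.

For any slice, define $\Lambda=X_{(0,0)}+X_{(0,1)}$ and $G_r=F_r(\Lambda,X_{(0,1)},X_\omega)$. The next lemma says that leftovers lie above a parabola.

**Lemma 2.** *Suppose a scheme consists of one slice in each $\mathcal C_v$, some slices supported on $\Theta^{\rm aux}$, and one further slice $X$. If $X$ contains a total amount $e$ of chain states, then $G_r(X)\ge-10e$ for all $r\in[0,1]$.*

### 4.2 Step 2: Building the receiver

Any linear forms $W_a(X)=\sum_\theta W_{a\theta}X_\theta$ can serve as the receiver's payoffs. It suffices to set $u_\theta(a)=\frac12+W_{a\theta}S_\theta/(D\mu_\theta)$ for a large integer $D$.

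There is one instance $I_{\sigma,\tau}$ for each $\sigma\in\Sigma$ and $\tau\in\{2,4,\dots,2m\}^L$, making $MN$ in total. They differ only in the payoff of a hidden action $a^\star$. The constants $H,H'$ below are fixed in Appendix B.

| Action | Receiver's payoff | Sender's utility |
|---|---|---|
| default | $0$ | 0 |
| one per inequality $f\le0$ in Definition 1 | $f$ | 0 |
| one per $j\in[L]$, $c\in\{2,\dots,2m\}$ | $\rho_{j,c}=-F_c(\Lambda,h_j,h_j')$ | 0 |
| $a_v$, per chain state $v$ | $-X(\Theta\setminus\Theta_v)$ | 1 |
| one per $v$ and inequality $f\le0$ in (2) | $f-HX(\Theta\setminus\Theta_v)$ | 0 |
| $a_J$, per group $J$ | $HX(J)-2H'X(\Theta\setminus J)$ | 1 |
| guard | $HX(\Theta^{\rm aux})-H'X(\Theta\setminus\Theta^{\rm aux})$ | 0 |
| $a^\star$ | $\frac1L\sum_j\rho_{j,\tau_j}+\frac1{4L}\psi_\sigma$ | 1 |

Here
$$\psi_\sigma=-G_\sigma+\frac{\kappa^{2\ell}}8\Lambda-\frac{10}\epsilon\operatorname{fr}(x),\qquad\operatorname{fr}(x)=\sum_{\theta\text{ frequent}}x_\theta .$$
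Each equation in (2) counts as two inequalities, so the table has at most $3mL+20\ell+d+5\le n$ actions. We reach exactly $n$ by adding strictly dominated ones. The $k-1$ actions $a_v$ and $a_J$ are called *good*.

**Lemma 3.** *In every $I_{\sigma,\tau}$, some $k$-signal scheme has utility $1$.*

### 4.3 Step 3: Cheap and expensive queries

The *null instance* is the one in which $a^\star$ is strictly dominated. Let $\operatorname{loss}(\phi)$ be the probability that $\phi$ gives the sender $0$ there.

A nonzero slice *exposes* $(\sigma,\tau)$ if $a^\star$ is a best response to it in $I_{\sigma,\tau}$. Let $\operatorname{hit}_{\sigma,\tau}(\phi)$ be the total mass of the slices of $\phi$ that expose $(\sigma,\tau)$. Let $\operatorname{hit}(\phi)$ be its average over the $MN$ pairs.

**Lemma 4.** *Every scheme, with any number of signals, satisfies $\operatorname{loss}(\phi)\ge\epsilon/3$ and $\operatorname{hit}(\phi)\le2\epsilon/M$. Every $k$-signal scheme also satisfies*
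$$\operatorname{loss}(\phi)\ge\frac1{4d}\qquad\text{or}\qquad\operatorname{hit}(\phi)\le\frac{2\epsilon}{MN}.$$

Up to constants, never finding $a^\star$ costs $\epsilon T$. Finding it costs $M/(d\epsilon)$ with expensive queries and $MN$ with cheap ones. Optimizing $\epsilon$ gives Theorem 1.

## 5 Upper bounds for online Bayesian persuasion

Since $d$ signals can simulate any number (Appendix C), we may assume $k\le d$.

**Theorem 2.** *Let $n\ge d\ge k\ge2$ and $T\ge2$. Put $E=k\sqrt{(d+\log T)T}$ if the prior is unknown, and $E=0$ if it is known. For an absolute constant $C$, each of the following is achievable on all instances of bit-complexity $B$:*

- *(a) $R_T\le CE+K^C\sqrt{BT}$;*
- *(b) $R_T\le CE+K^{Ck}B\log T$;*
- *(c) if $k=d$, then $R_T\le CE+K^CB\log T$.*

Part (a) recovers the form of the bound of Bacchiocchi et al. [2024a] with $k$ signals. Part (b) shows that the range of horizons in Theorem 1 is right, up to the constant in the exponent. For the separation in the abstract, take $n=12d$, $k=d-2$ and $T=\lceil K^{2ck}\rceil$ in Theorem 1, and apply (c) to the same instances.

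Represent an instance by the point $(\mu,w)\in\mathbb R^{d+nd}$, where $w_{a\theta}=\mu_\theta u_\theta(a)$. Let $\mathcal H$ be the finite set of instances of bit-complexity $B$, restricted to the true prior if that is known.

Any $g\in\operatorname{conv}\mathcal H$ is itself an instance. Write $\mu_g,a_g,U_g$ for its prior, responses and sender's utility, and $\phi_g$ for an optimal $k$-signal scheme. Define
$$\epsilon_j=2^{-j},\qquad\Phi_j=\{\phi:U_g(\phi)\ge U_g(\phi_g)-8k\epsilon_j\},\qquad t_j=\lceil32(d+2\ln T)/\epsilon_j^2\rceil .$$

**Algorithm 1 (`Guess-and-Verify`).** Start with $V=\mathcal H$.

1. Let $g$ be a centerpoint of $V$.
2. For stages $j=0,\dots,j^*$:
   - If the prior is unknown, use $\phi_g$ until round $t_j$ has passed. Let $\widehat\mu_j$ be the empirical distribution of the first $t_j$ states. Check that $\|\mu_g-\widehat\mu_j\|_1\le\epsilon_j/4$.
   - By queries, check that $a(x)=a_g(x)$ for every slice $x$ with $\mu_g\cdot x\ge\epsilon_j$ that belongs to a scheme in $\Phi_j$.
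   - When $g$ fails a check, delete from $V$ the points inconsistent with that observation and return to step 1.
3. Use $\phi_g$ in all remaining rounds.

The three parts of Theorem 2 differ only in $j^*$ and in how the second check is performed. Each reduces it to finitely many queries through the next lemma. A *cell* of a list of affine functions is a nonempty set consisting of all points with a given pattern of signs in $\{-,0,+\}$.

**Lemma 5.** *Let $Y\subset\mathbb R^D$ be a bounded union of cells of $F\ge D$ affine functions, and let $\mathcal F$ be a finite family of convex sets. There is a set $Y_0\subseteq Y$ of size at most $(2eF/D)^{2D}$ such that every member of $\mathcal F$ containing $Y_0$ contains $Y$.*

## 6 The sample complexity of Bayesian persuasion

If only the final scheme matters, expensive queries are as good as cheap ones and the threshold disappears.

**Theorem 3.** *Let $d\ge40$, $n\ge12d$, $k\ge2$ and $0<\gamma\le1/24$, and suppose the prior is known. For absolute constants $c,C>0$:*

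1. *A $\gamma$-optimal scheme can be found in $K^CB/\gamma$ expected rounds.*
2. *Suppose an algorithm returns one with probability at least $1/2$ after $T$ rounds, on every instance of bit-complexity $C\log(K/\gamma)$. Then $T\ge cK^c/\gamma$.*

## References

- N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 1999.
- F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi and N. Gatti. Online Bayesian persuasion without a clue. *NeurIPS*, 2024a. arXiv:2411.06141.
- F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi and N. Gatti. The sample complexity of Stackelberg games. arXiv:2405.06977, 2024b.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- M. Castiglioni, A. Celli, A. Marchesi and N. Gatti. Online Bayesian persuasion. *NeurIPS*, 2020.
- S. Dughmi, D. Kempe and R. Qiang. Persuasion with limited communication. *EC*, 2016.
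- R. Gradwohl, N. Hahn, M. Hoefer and R. Smorodinsky. Algorithms for persuasion with limited communication. *Math. Oper. Res.*, 2022.
- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
- C. Li and T. Lin. Information design with unknown prior. *ITCS*, 2025.
- W. Maass and G. Turán. Algorithms and lower bounds for on-line learning of geometrical concepts. *Machine Learning*, 1994.
- B. Peng, W. Shen, P. Tang and S. Zuo. Learning optimal strategies to commit to. *AAAI*, 2019.
- R. Rado. A theorem on general measure. *J. London Math. Soc.*, 1946.
- I. A. Vurankaya and U. Topcu. Learning to persuade privately informed receivers. arXiv:2607.28342, 2026.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- Y. Zu, K. Iyer and H. Xu. Learning to persuade on the fly: Robustness against ignorance. *EC*, 2021.

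# Appendix

Appendices A–D contain the proofs for Sections 3–6, respectively.

## A Omitted proofs from Section 3

**Proof of Lemma 1.** Let $f_j(r)=\operatorname{dist}(r,2m^{j-1}\mathbb Z)$. This map is 1-Lipschitz and preserves the distance to $\mathbb Z$. It takes values in $[0,m^{j-1}]$ and sends $cm^{j-1}$ to $(c\bmod2)m^{j-1}$.

*Part 1.* For $r<0$, nonnegativity of $z$ gives $F_r\ge r^2z_*$, which suffices. For the other values, we prove by induction on $j$ that
$$F_r(z_*,z_j,z_j')\ge z_*\operatorname{dist}(r,\mathbb Z)^2\qquad\text{for }r\in[0,m^j].$$
For $j=0$, the inequalities $z_0'\ge z_0$ and $0\le z_0\le z_*$ give
$$F_r\ge(1-2r)z_0+r^2z_*\ge z_*\min\{r^2,(1-r)^2\}.$$
For $j\ge1$, consider the difference $F_r(z_*,z_j,z_j')-F_{f_j(r)}(z_*,z_{j-1},z'_{j-1})$. On each interval $[cm^{j-1},(c+1)m^{j-1}]$, the map $f_j$ is affine with slope $\pm1$. The quadratic terms therefore cancel, and the difference is affine in $r$. It is nonnegative at both endpoints by Definition 1, hence throughout. The induction hypothesis at $f_j(r)$ completes the step.

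*Part 2.* Set $z_*=1$, $z_L=c$, $z_{j-1}=f_j(z_j)$ and $z_j'=z_j^2$. Then $z_0\in\{0,1\}$, so the first two inequalities hold. Each remaining one has the form $(z_j-r)^2\ge(f_j(z_j)-f_j(r))^2$, which holds because $f_j$ is 1-Lipschitz. ∎

## B Omitted proofs from Section 4

**Proof of Lemma 2.** Fix $r\in[0,1]$ and put $r'=\operatorname{dist}(r/\kappa,2\mathbb Z)\in[0,1]$. For a slice in $\mathcal C_{(i,b)}$, expanding the definitions and applying Lemma 1 gives
$$F_r(\lambda,p,q)=4\kappa^2F_{(r/\kappa-b)/2}(\lambda,z_L,z_L')\ge\kappa^2\lambda(r'-b)^2.\tag{4}$$

For $i\ge1$, let $\Lambda_i,p_i,q_i$ be the sums of $\lambda,p,q$ over the two slices of level $i$. Let $\pi_i$ be the value of $\lambda$ in the slice with $b=1$. Put $\Lambda_0=\Lambda(X)$ and $\pi_0=X_{(0,1)}$. Adding (4) over $b$ yields
$$F_r(\Lambda_i,p_i,q_i)\ge\kappa^2\big(\pi_i-2r'\pi_i+r'^2\Lambda_i\big).\tag{5}$$

For $i\ge1$, let $e_i$ be the amount of level-$i$ states in $X$, and $e_i'$ the amount of $(i,1)$. Set $e_0=e_0'=0$. The slices exhaust every supply, so for $0\le i<\ell$,
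$$\Lambda_i+e_i+\tfrac14\Lambda_{i+1}=\tfrac54,\qquad\pi_i+e_i'+\tfrac58\Lambda_{i+1}-p_{i+1}=\tfrac58 .$$
At the top level, $\Lambda_\ell+e_\ell=1$ and $\pi_\ell+e_\ell'=1/2$. Downward induction gives $|\Lambda_i-1|\le\sum_{j\ge i}e_j\le e$. Consequently $|\pi_i-p_{i+1}|\le2e$ and $|\pi_\ell-\frac12|\le e$.

Define
$$y_\ell=\tfrac14,\qquad y_{i-1}=1-\Lambda_i+q_i-\kappa^2\pi_i+\kappa^2y_i.$$
The supply equation for $\omega$ says that $y_0=X_\omega$. We prove by downward induction that $F_r(\Lambda_i,\pi_i,y_i)\ge-10e$ for all $r\in[0,1]$.

For $i=\ell$, the left side is at least $(r-\frac12)^2-3e$. For the inductive step, (5) gives
$$F_r(\Lambda_i,p_i,q_i-\kappa^2\pi_i+\kappa^2y_i)\ge\kappa^2F_{r'}(\Lambda_i,\pi_i,y_i)\ge-10\kappa^2e .$$
The left side differs from $F_r(\Lambda_{i-1},\pi_{i-1},y_{i-1})$ by at most
$$|1-\Lambda_i|+2|\pi_{i-1}-p_i|+|\Lambda_{i-1}-\Lambda_i|\le7e.$$
Since $7+10\kappa^2\le10$, the step follows. The case $i=0$ is the lemma. ∎

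**Proof of Lemma 3.** Take $c_i,\pi_i$ as in (3), with $\pi_0=\sigma$.

*The scheme.* For $v=(i,b)$, set $\lambda=\pi_i$ if $b=1$ and $\lambda=1-\pi_i$ if $b=0$. Set $z=\lambda z(c_i)$, and define the other amounts by (2). Then $p=\lambda\xi$ and $q=\lambda\xi^2$, where $\xi=\kappa(2c_i+b)\in[3/8,5/8]$. All amounts are nonnegative, so this *chain slice* lies in $\mathcal C_v$.

In the notation of the previous proof,
$$\Lambda_i=1,\qquad p_i=\pi_{i-1},\qquad q_i=\pi_{i-1}^2+\kappa^2\pi_i(1-\pi_i).$$
Hence level $i$ leaves exactly $1-\pi_{i-1}$ of $(i-1,0)$ and $\pi_{i-1}$ of $(i-1,1)$. The recursion for $y_i$ gives $y_i=\pi_i^2$, so the amount of $\omega$ left is $\sigma^2$.

The *target slice* takes these leftover amounts $1-\sigma,\sigma,\sigma^2$ of the rare states, together with $h_j=\tau_j$ and $h_j'=\tau_j^2$. For each group $J$, a *group slice* takes all that remains of $J$. This makes $k$ slices.

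*The constants.* Choose an integer $A=M^{O(1)}$, the same for all $(\sigma,\tau)$. It should bound the total amount in every chain or target slice, and the absolute values of all coefficients of the forms $f$ and $\rho_{j,c}$. Set $H=11A^2$ and $H'=3HA$.

*The responses.* We claim that at a chain or target slice, every action other than $a^\star$ has payoff at most $0$.

- This is immediate for the default, the actions $a_v$, and the inequalities of Definition 1.
- At a chain slice, $\rho_{j,c}=-c^2\Lambda\le0$. At the target, $\rho_{j,c}=-(c-\tau_j)^2\le0$.
- The chain slice of $v$ satisfies the inequalities (2) for $v$, and is supported on $\Theta_v$.
- For $v'\ne v$, that slice has amount at least $3/32$ outside $\Theta_{v'}$. If $v'$ is one level above $v$, this comes from the level below $v$, and otherwise it comes from $v$ itself. The target has $h_1\ge2$ outside every $\Theta_{v'}$. The corresponding actions thus have payoff at most $A^2-3H/32<0$.
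- Each of these slices has amount at least $3/8$ outside $\Theta^{\rm aux}$. The guard and the actions $a_J$ thus have payoff at most $HA-3H'/8<0$.

At the chain slice of $v$, action $a_v$ has payoff $0$. At the target, $\rho_{j,\tau_j}=0$, $G_\sigma=0$ and $\Lambda=1$. Moreover, $\operatorname{fr}(x)\le\epsilon\kappa^{2\ell}/80$ by the choice of auxiliary supplies. So $\psi_\sigma\ge0$, and $a^\star$ has nonnegative payoff. At the group slice of $J$, action $a_J$ has coefficient $H$ on every state present, and no action other than $a^\star$ has a larger one.

Every slice therefore has a best response of sender's utility $1$, and tie-breaking selects such a response. ∎

**Proof of Lemma 4.** *Where good actions are played.* If $a_v$ is a best response, comparison with the default shows that the slice is supported on $\Theta_v$ and that $a_v$ has payoff $0$. Comparison with the actions associated with inequalities then shows that the slice lies in $\mathcal C_v$. If $a_J$ is a best response, comparison with the guard shows that the slice is supported on $J$.

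*The loss.* A slice in $\mathcal C_{(i+1,b)}$ contains a total amount $\lambda/4$ of level-$i$ states. Such slices together hold at most $5/16$ of each level-$i$ state, which is half its supply. So at least half of each of $(0,0)$ and $(0,1)$ goes to slices inducing no good action. This gives $\operatorname{loss}(\phi)\ge\epsilon/3$.

Likewise, if $a_v$ is not induced in the null instance, at least half of state $v$ yields utility $0$. Slices in the cones hold at most $dZ$ of any auxiliary state, which is at most half its supply. So if $a_J$ is not induced, at least half of each state of $J$ yields utility $0$. In either case $\operatorname{loss}(\phi)\ge1/(4d)$.

*Exposing slices.* Suppose $x$ exposes $(\sigma,\tau)$, and let $\bar\rho=\max_{j,c}\rho_{j,c}$. Since $a^\star$ has payoff at least $\bar\rho$,
$$0\le\sum_j(\bar\rho-\rho_{j,\tau_j})\le\psi_\sigma/4.\tag{6}$$
Because $X_{(0,1)}\le\Lambda$ and $\sigma\in[0,1]$, we also have $\psi_\sigma\le2\Lambda-X_\omega-10\operatorname{fr}(x)/\epsilon$. As $x\neq0$, it follows that
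$$\Lambda>0,\qquad\operatorname{fr}(x)\le\epsilon\Lambda/5,\qquad\rho_{j,\tau_j}\ge\bar\rho-\Lambda/2\quad\forall j.\tag{7}$$

Suppose $x$ also exposes a pair with $\tau_j'\ne\tau_j$. The midpoint $c$ of these two even numbers is an integer, and (1) gives $\rho_{j,c}\ge\bar\rho-\Lambda/2+\Lambda>\bar\rho$. This is impossible. Each slice thus exposes pairs with only one value of $\tau$, hence at most $N$ pairs.

The amounts $\Lambda$ sum to at most $5/4$ over a scheme. By (7), the exposing slices have total mass at most $\epsilon$ on frequent states. Their mass on rare states is also at most $\epsilon$. Therefore $\operatorname{hit}(\phi)\le2\epsilon/M$.

*The dichotomy.* Let $\phi$ have $k$ signals and $\operatorname{loss}(\phi)<1/(4d)$. Then it induces all $k-1$ good actions in the null instance. The slices inducing them satisfy $\Lambda\le\operatorname{fr}(x)/4$, so by (7) they expose nothing. Lemma 2 applies to the one remaining slice, for which $e\le\operatorname{fr}(x)$.

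Suppose this slice exposes pairs with $\sigma\ne\sigma'$. By (6), both $G_\sigma$ and $G_{\sigma'}$ are at most $\kappa^{2\ell}\Lambda/8-10e$. Since $|\sigma-\sigma'|\ge\kappa^\ell$ and $\Lambda>0$, identity (1) gives
$$G_{(\sigma+\sigma')/2}\le\kappa^{2\ell}\Lambda/8-10e-\kappa^{2\ell}\Lambda/4<-10e,$$
contradicting Lemma 2. So $\phi$ exposes at most one pair, and $\operatorname{hit}(\phi)\le2\epsilon/(MN)$. ∎

**Proof of Theorem 1.** Put
$$R=\min\Big\{\frac{MN}6,\frac M{8d\epsilon}\Big\},\qquad R_0=\min\Big\{\frac{\epsilon T}3,\frac R4\Big\}.$$
We have $R\ge4$, because $m\ge12$ and $L\ge4$. By Lemma 4, every $k$-signal scheme satisfies $\operatorname{hit}(\phi)\le\operatorname{loss}(\phi)/R$.

Run the algorithm on the null instance and on all $I_{\sigma,\tau}$ with the same randomness. Let $\phi_t$ denote the schemes of the null run. A pair is *alive* at round $t$ if no signal exposing it was sent earlier in that run. While a pair is alive, its run coincides with the null run. By Lemma 3, its regret in round $t$ is then at least $\operatorname{loss}(\phi_t)-\operatorname{hit}_{\sigma,\tau}(\phi_t)$.

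Let $\alpha_t$ be the fraction of pairs alive at round $t$. Per-round regret is always nonnegative, so its average over all pairs in round $t$ is at least
$$(\alpha_t-1/R)_+\operatorname{loss}(\phi_t).$$
Let $\nu$ be the first round with $\sum_{t\le\nu}\operatorname{loss}(\phi_t)\ge R_0$. Lemma 4 gives $\nu\le T$. The event $t<\nu$ is determined before the signal of round $t$ is drawn, so
$$\mathbb E[1-\alpha_\nu]\le\mathbb E\sum_{t<\nu}\operatorname{hit}(\phi_t)\le R_0/R\le\tfrac14 .$$
Since $\alpha_t$ is nonincreasing, the average of $R_T$ over the instances is at least $R_0(\mathbb E\alpha_\nu-1/R)\ge R_0/2$.

Take $\epsilon$ to be the largest power of two not exceeding
$$\min\Big\{\tfrac12,\ \max\big\{\sqrt{M/(dT)},\ 1/(dN)\big\}\Big\}.$$
Then some instance has $R_T=\Omega(\min\{T,\sqrt{MT/d},MN\})$.

It remains to express this through $K$. We have $K\le(e(m+3))^d\le m^{2d}$ and $L\ge d/16$, so $M\ge K^{1/32}$. Also $\sqrt M\ge d$ and $MN\ge M^{1+\ell/2}\ge M^{k/8}$. Hence
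$$R_T=\Omega\big(\min\{T,\ K^{1/128}\sqrt T,\ K^{k/256}\}\big).$$

Finally, all supplies, coefficients and prior probabilities, and a suitable $D$, have $O((\ell+1)\log M+\log(1/\epsilon))$ bits. Since $M\le K$ and $\epsilon\ge1/(2dN)$, this is $O(k\log K)$. ∎

## C Omitted proofs from Section 5

**Simulating many signals with $d$.** Let nonzero slices $x^1,\dots,x^r$ sum to $\mathbf 1$. The vertices of the polytope $\{\beta\ge0:\sum_s\beta_sx^s=\mathbf 1\}$ have at most $d$ nonzero entries. Write the all-ones vector as a mixture of vertices, draw a vertex $\beta$, and commit to the slices $\beta_sx^s$. Positive scaling does not change a response. The joint law of state, signal and action is therefore unchanged.

**Proof of Lemma 5.** The maximum number of cells satisfies $f(F,D)\le f(F-1,D)+2f(F-1,D-1)$. It is thus at most $\sum_{i\le D}2^i\binom Fi\le(2eF/D)^D$. Each cell in $Y$ is the relative interior of a polytope whose vertices are themselves cells.

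Fix a cell in $Y$, a point $y$ in it, and a vertex $v$ of its closure. A convex set meets the half-open segment $(v,y]$ in an interval. Since $\mathcal F$ is finite, there is a point $v'\in(v,y]$ such that each member of $\mathcal F$ either contains or misses all of $(v,v']$. Put $v'$ in $Y_0$, for every cell and vertex.

A member of $\mathcal F$ containing $Y_0$ contains all these segments. By convexity it contains the closure of each cell after any sufficiently slight shrinking toward $y$. These shrunken copies cover the cell. ∎

**Proof of Theorem 2.** The response $a_g(x)$ is the lexicographic maximizer of
$$\Big(w_a\cdot x,\ \ \sum_\theta\mu_{g,\theta}x_\theta u^{\mathrm s}_\theta(a),\ \ \text{priority of }a\Big).$$
So the condition $a_g(x)=a$ is convex in $g$ for fixed $x$, and convex in $x$ for fixed $g$. In $x$, it depends only on the signs of $2(n-1)$ linear functions.

*Number of restarts.* The centerpoint theorem [Rado, 1946] states that every finite nonempty $V\subset\mathbb R^D$ has a point $g\in\operatorname{conv}V$ such that each closed halfspace containing $g$ contains at least $|V|/(D+1)$ points of $V$.

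After a failed check, the surviving points lie in a convex set that excludes $g$. Their convex hull can be strictly separated from $g$, so at least a $1/(nd+d+1)$ fraction of $V$ is deleted. As $|\mathcal H|\le2^{O(ndB)}$, step 1 runs at most $Q=O(n^2d^2B)$ times.

*Prior estimates.* By Hoeffding's inequality and a union bound over subsets of $\Theta$,
$$\Pr[\|\widehat\mu_j-\mu\|_1>\epsilon_j/4]\le2^de^{-t_j\epsilon_j^2/32}\le T^{-2}.$$
Rounds after an inaccurate estimate therefore contribute at most $1$ to the expected regret, and the algorithm may act arbitrarily if $V$ becomes empty. We analyze the rounds before any inaccurate estimate. In those rounds the true instance stays in $V$, and passing the prior check at stage $j$ implies $\|\mu_g-\mu\|_1\le\epsilon_j/2$.

*The invariant.* On entering stage $j$, the set $\Phi_j$ contains a truly optimal scheme $\phi^*$, and all its members are $16k\epsilon_j$-optimal. This is trivial for $j=0$.

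Once stage $j$ is passed, $g$ can mispredict a slice of a scheme in $\Phi_j$ only if its $\mu_g$-mass is below $\epsilon_j$. Hence
$$|U-U_g|\le k\epsilon_j+\epsilon_j/2\le2k\epsilon_j\quad\text{on }\Phi_j.$$
Applying this to $\phi^*$ and $\phi_g$ gives $\phi^*\in\Phi_{j+1}$. It also shows that members of $\Phi_{j+1}$ lose at most $8k\epsilon_{j+1}+4k\epsilon_j=16k\epsilon_{j+1}$.

Waiting at stage $j$ occurs only in rounds $t\le t_j$. It costs $16k\epsilon_j=O(k\sqrt{(d+\log T)/t})$ in round $t$, and so $O(E)$ in total. Step 3 costs at most $8k\epsilon_{j^*}T$.

It remains to implement the second check and bound its cost. A slice with $\mu_g$-mass at least $\epsilon_j$ has true mass at least $\epsilon_j/2$. We also use $K\ge\max\{2^d,(n/d)^d,n\}$.

*(a)* For each action $a$, apply Lemma 5 to
$$Y=\{x\in[0,1]^d:\mu_g\cdot x\ge\epsilon_j,\ a_g(x)=a\},$$
with $F=5n$ and the convex sets $\{x:a_h(x)=a\}$ for $h\in\mathcal H$. This yields $N_1=K^{O(1)}$ queries in total. If their answers agree with $g$, the true instance agrees with $g$ on each whole set $Y$.

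Query each $x$ using the scheme $(x,\mathbf 1-x)$, which takes at most $2/\epsilon_j$ expected rounds. The total is at most $4QN_1/\epsilon_{j^*}$. If $QN_1\ge T$, the claim is trivial. Otherwise, choose $\epsilon_{j^*}$ within a factor two of $\sqrt{QN_1/T}$ to obtain (a).

*(b)* Take $j^*=\lceil\log_2T\rceil$. For each signal $s$ and tuple $(a_1,\dots,a_k)$, let $Y\subset\mathbb R^{kd}$ consist of the schemes in $\Phi_j$ with $\mu_g\cdot x^s\ge\epsilon_j$ and $a_g(x^i)=a_i$ for all $i$. The function $U_g$ is linear once the responses are fixed, so $Y$ is a union of cells of at most $5kn$ affine functions.

Apply Lemma 5 with the convex sets $\{\phi:a_h(x^s)=a_s\}$ for $h\in\mathcal H$. This yields $K^{O(k)}$ queries in total, each made with a scheme in $\Phi_j$. By the invariant, each has expected regret at most $16k\epsilon_j\cdot2/\epsilon_j=32k$. Summing over stages and restarts gives (b).

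*(c)* Take the same $j^*$. Since $\Phi_j\subseteq\Phi_{j-1}$, slices of $\mu_g$-mass above $2\epsilon_j$ have already been verified. If schemes in $\Phi_j$ have no other slices, there is nothing to check.

Otherwise, for each $\theta$, choose $\phi^\theta\in\Phi_j$ and one of its slices $y^\theta$ to maximize $y^\theta_\theta$ subject to $\mu_g\cdot y^\theta\le2\epsilon_j$. The maximum exists because $\Phi_j$ is compact. Every slice still to be verified lies in the box $\prod_\theta[0,y^\theta_\theta]$. As in (a), $K^{O(1)}$ queries verify the part of this box with $\mu_g$-mass at least $\epsilon_j$.

To query a point $x$ of that part, use the following slices:

- $x/d$;
- $(\sum_\theta y^\theta-x)/d$, which is nonnegative;
- all slices of each $\phi^\theta$ other than $y^\theta$, divided by $d$.

They sum to $\mathbf 1$, and the resulting scheme can be simulated with $d$ signals. Each $y^\theta$ has true mass at most $3\epsilon_j$, so the scheme is $(16d+3)\epsilon_j$-optimal. The first signal has probability at least $\epsilon_j/(2d)$. Each query therefore has expected regret $O(d^2)$, which gives (c). ∎

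## D Omitted proofs from Section 6

**Proof of Theorem 3.** For the first part, assume $k\le d$ without loss of generality. Run the algorithm of Theorem 2(a) with the smallest $j^*$ such that $8k\epsilon_{j^*}\le\gamma$, and return $\phi_g$ on reaching step 3. By the invariant, this scheme is $\gamma$-optimal. The expected number of rounds is at most $4QN_1/\epsilon_{j^*}\le K^{O(1)}B/\gamma$.

For the second part, use the instances of Section 4 built for two signals, with a power of two $\epsilon\in[6\gamma,12\gamma)$. Their bit-complexity is $O(\log(K/\gamma))$, and $\mathrm{OPT}=1$ for every $k\ge2$. The first statement of Lemma 4 holds for any number of signals.

Draw $(\sigma,\tau)$ uniformly and couple the runs as in the proof of Theorem 1. The run on $I_{\sigma,\tau}$ departs from the null run within $T$ rounds with probability at most $2\epsilon T/M$.

The output $\phi$ of the null run can be $\gamma$-optimal in $I_{\sigma,\tau}$ only if $\operatorname{hit}_{\sigma,\tau}(\phi)\ge\epsilon/3-\gamma\ge\epsilon/6$. By Markov's inequality, this has probability at most $12/M$.

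Success with probability $1/2$ therefore requires $2\epsilon T+12\ge M/2$. Since $M\ge\max\{12^4,K^{1/32}\}$, we obtain $T=\Omega(K^{1/32}/\gamma)$. ∎
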